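# Spectral Clipping under Interpolation: Divergence and the Critical Batch Size of Adaptive Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clipping caps the singular values of a stochastic gradient. Yukhimchuk et al. (2026) analyzed it for constant thresholds and recommended moving-average or quantile thresholds in practice. We show that it can diverge on smooth convex problems whose samples share a minimizer, where norm clipping converges. With batch size one, the default adaptive thresholds diverge with high probability on an explicit $2\times2$ regression problem with a distant solution. A variant shows that the bias term in the constant-threshold guarantee is tight even under interpolation. For a class of adaptive rules containing the recommended ones, we also construct weighted separable logistic problems on which single-sample training diverges almost surely from every starting point. Our main result determines the batch size that prevents divergence. Without momentum and with constant step sizes at most $1/L$, each rule in this class needs batch size $\Theta(\kappa)$ in the worst case, where $\kappa$ is the per-sample condition number. Its sample complexity therefore scales as $\kappa^2$, against nearly $\kappa$ for unclipped SGD. The constants depend only on the rule.

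## 1 Introduction

Gradient clipping is meant to make stochastic training safer. Its known cost is bias, because large gradients receive less weight than they should. For norm clipping, this cost vanishes when the sample losses are convex and share a minimizer. This setting is called interpolation, and it is a standard model of overparameterized training. Reweighting the samples leaves their common minimizer in place.

Yukhimchuk, Kolar, Takáč and Choudhury [1] clip the singular values of each gradient matrix instead. They prove the optimal heavy-tailed rate for a suitably large constant threshold. They also propose thresholds computed from recent top singular values, and test them on trace regression and a neural network. These adaptive rules come without a convergence guarantee.

We ask how far such guarantees can be extended under interpolation. Spectral clipping preserves singular vectors, but it rotates the gradient as an element of $\mathbb R^{m\times n}$. We construct problems on which these rotations accumulate and carry the iterates away from the solution.

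### 1.1 Background and Related Works

**Clipping bias.** Lower bounds for fixed thresholds appear in [2] and, for heavy tails, in [3], whose construction uses a Huber function. Quantile clipping has non-stationary fixed points [4, §4.3.4], and norm clipping can diverge under affine variance [5]. These examples use samples that disagree about the solution or point away from it. With convex samples and a common minimizer, norm-based clipping converges [6]. Jiang, Semenov and Stich [7] prove better bounds for spectral clipping than for norm clipping under low-rank spikes in random directions. Our separation goes the other way.

**Updates that change direction.** Entrywise nonlinearities can destabilize least-mean-squares filters [8], and signSGD can fail on convex problems [9]. Muon fails on convex Lipschitz functions [10], as shown by a reduction to diagonal matrices. The closest example is that of Beznosikov et al. [11], where Top-1 compression diverges on three quadratics with a common minimizer. Our design in Lemma A.3 follows their cyclic pattern, and we borrow the use of rare large gradients from [12].

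Those examples distort every gradient. An adaptive threshold depends on the trajectory and may leave most gradients untouched, so the unclipped steps compete with the clipped ones. To our knowledge, neither divergence under interpolation nor the batch size needed to prevent it was known for these rules.

### 1.2 Main Contributions

- **Critical batch size.** For each *self-scaling* rule (Definition 2.1), without momentum, batches below a constant multiple of $\kappa$ can cause exponential divergence on noiseless least squares, for every constant step size up to $1/L$ (Theorem 4.1). Batches above a larger multiple give dimension-free linear convergence for small enough steps (Theorem 4.2).
- **Divergence in the smallest dimension.** With batch size one and any momentum, the defaults of [1] fail with high probability on an explicit $2\times2$ problem with a distant solution (Theorem 3.1). Given any self-scaling rule, momentum and bound on the constant step size, a $2\times2$ logistic problem causes divergence from every start (Theorem 3.2).
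- **Tightness of the bias.** The bias term of [1, Theorem 3.4] is tight up to a constant even under interpolation, where norm clipping has no such term (Theorem 3.3).

None of this contradicts the theorems of [1].

## 2 Spectral Clipping under Interpolation

This section defines the algorithms, records the baseline for norm clipping, and gives the calculation behind the examples.

### 2.1 Adaptive Clipping Rules

Let $f=\mathbb E f_\xi$, where $\xi$ takes finitely many values. Let $G_k$ be the average of $b$ independent sample gradients at $X_k$, and put $g_k=\sigma_{\max}(G_k)$. We write $\|\cdot\|$ for the Frobenius norm and $E_{ij}$ for the matrix units.

The operator $\mathcal C_\tau$ replaces each singular value $s$ by $\min\{s,\tau\}$. It is the Frobenius projection onto $\{Z:\sigma_{\max}(Z)\le\tau\}$, so it is 1-Lipschitz. With momentum $\beta\in[0,1)$ and $B_{-1}=0$, the method is
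$$Z_k=\mathcal C_{\tau_k}(G_k),\qquad B_k=\beta B_{k-1}+(1-\beta)Z_k,\qquad X_{k+1}=X_k-\eta_kB_k. \tag{1}$$
The threshold $\tau_k\ge0$ may depend on the batches up to and including time $k$. Three rules appear in [1]:

- **EMA:** $\tau_k=\frac{1-\theta}{1-\theta^{k+1}}\sum_{l=0}^k\theta^lg_{k-l}$, with default $\theta=0.9$.
- **Lagged EMA:** the same value, used one step later (their Algorithm 1).
- **Quantile:** the $q$-quantile of $g_{k-w},\dots,g_{k-1}$, with defaults $q=0.85$ and $w=100$.

**Definition 2.1.** A rule is *self-scaling* if there are $c\in(0,1]$, $C\ge1$, $\rho\in(0,1)$ and an integer $w\ge1$ such that, for all $k\ge w$,
$$c\min_{0\le l\le w}g_{k-l}\ \le\ \tau_k\ \le\ \rho g_k+C\sum_{l=1}^k\rho^lg_{k-l}. \tag{2}$$

Both EMA rules qualify, with $w=1$, $c=1-\theta$, $C=1/\theta$ and $\rho=\max\{\theta,1/(1+\theta)\}$. The quantile rule qualifies with $c=1$, $C=2^w$ and $\rho=1/2$. Any fixed positive multiple of a lagged EMA or quantile threshold is also self-scaling.

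### 2.2 Norm Clipping as a Baseline

**Assumption 2.2.** Every $f_\xi$ is convex with an $L$-Lipschitz gradient, and some $X_*$ minimizes all of them.

**Proposition 2.3.** Suppose Assumption 2.2 holds, $\beta=0$ and $\eta_k=\eta\in(0,1/L]$. Replace $\mathcal C_\tau$ by Frobenius norm clipping. Let $\tau_k$ be a positive constant, or satisfy the lower bound in (2) with $g_k=\|G_k\|$. Then, for every $b\ge1$, the iterates converge almost surely to a minimizer.

### 2.3 Spectral Clipping Can Reverse an Entry

Fix $\epsilon\in(0,1)$, $u=(1,\sqrt2)^\top/\sqrt3$ and $v=(\sqrt2,-1)^\top/\sqrt3$. Set
$$A=uu^\top-\tfrac{1-\epsilon}{2}\,vv^\top .$$
Let $A_1,\dots,A_4$ be the matrices $\operatorname{diag}(1,\pm1)\,A\operatorname{diag}(1,\pm1)$. They span $\mathbb R^{2\times2}$ and have mean $\frac\epsilon3E_{11}$. Each satisfies $\sigma_{\max}(A_j)=1$ and $\|A_j\|^2\le5/4$. Define
$$\psi(s,\tau)=\min\{s,2\tau\}-\min\{s,\tau\}=\min\{\tau,(s-\tau)_+\}\ge0 .$$
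Clipping commutes with sign changes of rows and columns. Since $3u_1^2=1$ and $3v_1^2=2$, for all $s,\tau\ge0$ we get
$$-3[\mathcal C_\tau(sA_j)]_{11}=\min\{(1-\epsilon)s,2\tau\}-\min\{s,\tau\}\ \ge\ \psi(s,\tau)-\epsilon s. \tag{3}$$
An unclipped step decreases $X_{11}$ by an amount of order $\epsilon$. A substantially clipped step increases it by an amount that stays positive as $\epsilon\to0$. Occasional clipping can therefore outweigh all the other steps.

## 3 Divergence on $2\times2$ Matrices

In this section $b=1$, the index $J$ is uniform on $\{1,\dots,4\}$, and $\Lambda\ge0$ is independent of $J$. The results also cover the truncated SVD implementation of [1], which is exact here for truncation rank at least two. Padding with zeros extends them to larger matrices.

Let $\ell_h$ be the Huber loss, with $\ell_h(0)=0$ and $\ell_h'(t)=\max\{-1,\min\{1,t/h\}\}$. Consider the noiseless trace regression problem
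$$f(X)=\mathbb E\,\ell_h\big(\langle\Lambda A_J,X-X_*\rangle\big),\qquad X_*=-RE_{11},\qquad X_0=0. \tag{4}$$
It satisfies Assumption 2.2. Its sample gradients are bounded, so it also satisfies the smoothness and moment assumptions of [1]. Call step sizes *$\bar\eta$-admissible* if they are nonincreasing, lie in $(0,\bar\eta]$ and have infinite sum.

**Theorem 3.1.** In (4), take $\epsilon=1/20$ and $h=1$. Let $\Lambda=2$ with probability $0.1$ and $\Lambda=1$ otherwise. Use any of the three rules with its default parameters. Fix $\beta\in[0,1)$, $\bar\eta>0$ and $\zeta>0$. For all sufficiently large $R$, with probability at least $1-\zeta$, every $\bar\eta$-admissible schedule gives
$$f(X_k)\to\infty\qquad\text{and}\qquad\|\nabla f(X_k)\|=11/600\ \text{ for all }k.$$

The next theorem covers all parameter choices and all starting points.

**Theorem 3.2.** Fix a self-scaling rule, $\beta\in[0,1)$ and $\bar\eta>0$. There are $\epsilon,\delta\in(0,1)$ with the following property. Let $\Lambda$ be uniform on $\{\delta,1\}$ and
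$$f(X)=\mathbb E\big[\Lambda\log(1+e^{\langle A_J,X\rangle})\big].$$
For every $X_0$ and every constant step size $\eta\in(0,\bar\eta]$, almost surely
$$\liminf_k f(X_k)/k>0\qquad\text{and}\qquad\liminf_k\|\nabla f(X_k)\|\ge\epsilon/48 .$$

This weighted logistic problem is separable, since $f(-tE_{11})\to0$ as $t\to\infty$. It satisfies both assumptions of [1].

For a constant threshold, [1, Theorem 3.4] assumes $\mathbb E[\|G_k-\nabla f(X_k)\|^\alpha\mid X_k]\le\sigma^\alpha$ and bounds $\min_k\mathbb E\min\{\|\nabla f(X_k)\|,\|\nabla f(X_k)\|^2\}$. For small steps and long runs, the bound reduces to the bias term $32\sigma^{2\alpha}\tau^{2-2\alpha}$.

**Theorem 3.3.** Let $\alpha\in(1,2]$, $\tau\ge\sigma>0$, $\beta\in[0,1)$ and $L,\bar\eta,\zeta>0$. There is a problem (4) satisfying Assumption 2.2 and this moment bound on which, with $\tau_k\equiv\tau$ and probability at least $1-\zeta$, every $\bar\eta$-admissible schedule gives
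$$f(X_k)\to\infty\qquad\text{and}\qquad\|\nabla f(X_k)\|\ge\sigma^\alpha\tau^{1-\alpha}/122\ \text{ for all }k.$$

Thus, when $\sigma^\alpha\tau^{1-\alpha}\le1$, convexity and interpolation improve the bias term by at most a constant factor. For vectors, Proposition 2.3 removes it entirely.

## 4 The Critical Batch Size

Let $\mathcal P(L,\mu)$ be the class of problems, of any matrix size, that satisfy Assumption 2.2 and the Polyak–Łojasiewicz inequality $\|\nabla f\|^2\ge2\mu(f-f_*)$. Put $\kappa=L/\mu$. For least squares, $\mu$ can be taken to be the smallest nonzero eigenvalue of the Hessian. In this section $\beta=0$ and $\eta_k=\eta>0$.

**Theorem 4.1.** For every self-scaling rule there are constants $N$ and $C_1$ with the following property. Whenever $1\le b\le\kappa/C_1$, the class $\mathcal P(L,\mu)$ contains a noiseless least-squares problem on $N\times N$ matrices such that
$$\liminf_k\tfrac1k\log\big(f(X_k)-f_*\big)>0\quad\text{almost surely}.$$
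This holds for every $\eta\le1/L$ and every $X_0$ in a nonempty open cone with apex $X_*$.

In particular, divergence occurs from points arbitrarily close to the solution. The converse needs only the lower bound in (2).

**Theorem 4.2.** Consider a self-scaling rule and a problem in $\mathcal P(L,\mu)$. If $b\ge\max\{96w,8/c\}\,\kappa$ and $\eta\le1/(10wL)$, then for all $K\ge w$,
$$\mathbb E[f(X_K)-f_*]\le2\,(1-c\eta\mu/2)^{K-w}\,(f(X_0)-f_*).$$

For the default EMA rules, $b\ge96\kappa$ suffices in every dimension.

**Corollary 4.3.** Fix a self-scaling rule, $\kappa\ge2$ and $T\ge1$. Consider triples $(b,\eta,K)$ with $\eta\le1/L$ that guarantee
$$\mathbb E[f(X_k)-f_*]\le e^{-T}(f(X_0)-f_*)$$
for all $k\ge K$, all problems in $\mathcal P(L,\mu)$ and all $X_0$. The smallest sample count $bK$ is $\Theta(\kappa^2T)$, with constants depending only on the rule.

By comparison, the standard analysis of unclipped SGD under interpolation gives $O(\kappa(T+\log\kappa))$ samples; see, e.g., [13].

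**Scope.** These are worst-case results, and we report no experiments. The constants in Theorems 3.2 and 4.1 are poor, at least exponential in $w$. Theorem 3.1 shows that the effect also occurs with moderate constants.

Some structured problems are immune. For losses $\frac12\|Yx_\xi\|^2$ with $Y=X-X_*$, a batch gradient is $G=Y\Sigma$ with $0\preceq\Sigma\preceq LI$. Also $\mathcal C_\tau(G)=QG$ for some $0\preceq Q\preceq I$. Hence $\langle QG,Y\rangle\ge\|QG\|^2/L$, and $\|Y\|$ never increases when $\eta\le1/L$.

# Supplementary Material

## A Technical Lemmas

The first lemma turns a wrong mean update into divergence for problem (4).

**Lemma A.1.** Extend the i.i.d. sequence $(\Lambda_k)$ to negative times. Suppose that the rule, when fed the gradients $\Lambda_kA_{J_k}$, produces thresholds within $o(1)$ of $\tau_k^\infty=F(\Lambda_k,\Lambda_{k-1},\dots)$ for a fixed measurable $F$. Suppose also that
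$$\lambda:=-3\,\mathbb E[\mathcal C_{\tau_0^\infty}(\Lambda_0A)]_{11}>0 .$$
Fix $\beta,\bar\eta,\zeta$. For all large $R$, with probability at least $1-\zeta$, every $\bar\eta$-admissible schedule gives $f(X_k)\to\infty$ and $\nabla f(X_k)=\frac\epsilon3\mathbb E[\Lambda]E_{11}$ for all $k$.

*Proof.* Let $\Lambda_{\min}$ be the smallest nonzero value of $\Lambda$, and put $r_{j,k}=\langle A_j,X_k-X_*\rangle$. While all $r_{j,k}\ge h/\Lambda_{\min}$, we have $G_k=\Lambda_kA_{J_k}$, and $\nabla f(X_k)$ is as stated.

Let $\tilde Z_k$ and $\tilde B_k$ be produced by (1) from the stream $\Lambda_kA_{J_k}$. They depend on neither $R$ nor the steps. The sign changes make every entry other than $(1,1)$ mean zero. By the ergodic theorem and the Lipschitz continuity of $\mathcal C_\tau$ in $\tau$, the averages of $\tilde Z_k$ converge almost surely to $-\frac\lambda3E_{11}$. So do those of $\tilde B_k$, because
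$$\sum_{k<K}\tilde B_k=\sum_{k<K}(1-\beta^{K-k})\tilde Z_k. \tag{5}$$

Hence the averages of $y_{j,k}=-\langle A_j,\tilde B_k\rangle-\lambda\epsilon/18$ converge to $\lambda\epsilon/18>0$. It follows that $U=\max_j\sup_{K\ge0}(-\sum_{k<K}y_{j,k})$ is almost surely finite. For admissible steps, summation by parts gives $\sum_{k<K}\eta_ky_{j,k}\ge-\bar\eta U$.

For large $R$, the event $R\epsilon/3\ge h/\Lambda_{\min}+\bar\eta U$ has probability at least $1-\zeta$. Since $r_{j,0}=R\epsilon/3$, induction on this event gives $B_k=\tilde B_k$ for all $k$ and
$$r_{j,K}\ge\frac h{\Lambda_{\min}}+\frac{\lambda\epsilon}{18}\sum_{k<K}\eta_k\to\infty.\qquad\square$$

The second lemma shows that a self-scaling rule must clip a large gradient that follows a run of small ones. Given $H\ge1$, define
$$\delta=\frac{(1-\rho)(1-\sqrt\rho)}{6CH},\qquad n=\min\{n'\in\mathbb N:n'\ge w,\ \rho^{n'/2}\le\delta\},\qquad\gamma=\frac{c\delta}H. \tag{6}$$

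**Lemma A.2.** Let $k\ge n$, and let positive numbers $m_t$ satisfy
$$m_{k-l}\le H\rho^{-l/2}m_k\quad(0\le l\le k),\qquad m_{k-l}\ge m_k/H\quad(0\le l\le w). \tag{7}$$
Suppose $g_k=m_k$ and $g_{k-l}=\delta m_{k-l}$ for $1\le l\le n$. Suppose also that $g_t\le M_tm_t$ for $t<k-n$, where
$$\sum_{l=1}^{k-n}\rho^{l/2}M_{k-n-l}\le\frac2{1-\sqrt\rho}. \tag{8}$$
Then $\psi(g_k,\tau_k)\ge\gamma m_k$.

*Proof.* The upper bound in (2) gives
$$\tau_k\le m_k\Big(\rho+CH\,\frac{\delta+2\rho^{n/2}}{1-\sqrt\rho}\Big)\le\frac{1+\rho}2\,m_k .$$
So $g_k-\tau_k\ge\frac{1-\rho}2m_k\ge\gamma m_k$. The lower bound gives $\tau_k\ge c\delta m_k/H=\gamma m_k$. $\square$

Sums of the four $2\times2$ matrices can be rotated toward the solution by clipping, so mini-batches need another design. For even $N\ge4$, put $a=(1-\epsilon)/(N-1)$ and
$$D_j=E_{jj}-a\sum_{i\ne j}E_{ii},\qquad j=1,\dots,N.$$
Then $\sigma_{\max}(D_j)=1$, $\|D_j\|^2\le2$, $\operatorname{tr}D_j=\epsilon$ and $\sum_jD_j=\epsilon I$.

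**Lemma A.3.** Let $s_j\ge0$, $S=\sum_js_j$ and $Z=\mathcal C_\tau(\sum_js_jD_j)$. Then:

1. $|\operatorname{tr}Z|\le2S$.
2. If at most $N/2$ of the $s_j$ are nonzero, then $\operatorname{tr}Z\le\epsilon S$.
3. If only one is nonzero, then $-\operatorname{tr}Z\ge\psi(S,\tau)-\epsilon S$.
4. $\langle D_j,Z\rangle\le2s_j$ for every $j$.

*Proof.* The diagonal entries of $Z$ are the numbers $(1+a)s_i-aS$, clipped to $[-\tau,\tau]$.

Part 1 holds because the absolute values of the entries of each $D_j$ sum to at most 2.

For part 2, if $\tau\ge aS$, only positive entries are clipped, so the trace can only fall from $\epsilon S$. If $\tau<aS$, at least half of the entries equal $-\tau$, so $\operatorname{tr}Z\le0$.

Part 3 follows from $-\operatorname{tr}Z=\min\{(1-\epsilon)S,(N-1)\tau\}-\min\{S,\tau\}$.

For part 4, first suppose $s_j=0$. Then $Z_{jj}\le0$ is the smallest diagonal entry, so $\langle D_j,Z\rangle\le\epsilon Z_{jj}\le0$. Since $\mathcal C_\tau$ is 1-Lipschitz, restoring the term $s_jD_j$ adds at most $s_j\|D_j\|^2$. $\square$

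## B Divergence Analysis

### B.1 Proof of Theorem 3.1

On the stream of Lemma A.1, $g_k=\Lambda_k$. Each of the three rules approaches a stationary threshold $\tau^\infty_k\in[1,2]$, and $\psi(2,\tau)=2-\tau$ on this interval.

Given $\Lambda_0=2$, the mean of $\tau_0^\infty$ is $1.19$ for EMA and $1.1$ for lagged EMA. The quantile equals 1 unless at least 15 of the 100 window entries equal 2. By Cantelli's inequality, this has probability at most $9/34<0.28$. The conditional mean is thus at most $1.28$ in all three cases. By (3),
$$\lambda\ge0.1\cdot0.72-1.1/20>0 .$$
Lemma A.1 applies, and $\epsilon\,\mathbb E[\Lambda]/3=11/600$. $\square$

### B.2 Proof of Theorem 3.2

Write $\ell(t)=\log(1+e^t)$ and $m_k=\max_j\ell'(\langle A_j,X_k\rangle)\in(0,1)$. Then $g_k\le m_k$.

**Step 1: the scale varies slowly.** Let $\bar m_k=(1-\beta)\sum_{t\le k}\beta^{k-t}m_t\le1$ and $\chi=2\bar\eta$. The function $\log\ell'$ is 1-Lipschitz and $\|A\|^2\le2$, so
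$$|\log m_{k+1}-\log m_k|\le\chi\,\bar m_k\le\chi. \tag{9}$$
Put $p=\min\{1,\log(1/\rho)/(4\chi)\}$ and choose an integer $n_0\ge1$ with $\beta^{n_0}\le p$.

If $\bar m_t\le2p$, then $m_{t+1}\ge\sqrt\rho\,m_t$. Otherwise, one of the last $n_0$ values of $m$ up to time $t$ exceeds $p$, and so $m_{t+1}\ge pe^{-\chi n_0}$.

Set $H=\max\{e^{\chi n_0}/p,\,e^{\chi w}\}$. Since $m_{t_0}\le1$, induction on $t\ge t_0$ gives $m_t\ge\rho^{(t-t_0)/2}m_{t_0}/H$. Together with (9), this proves (7). The constant $H$ depends on neither $\epsilon$ nor $\delta$. Take $\delta,n,\gamma$ from (6).

Moreover, $\sum_km_k=\infty$. Otherwise $\sum_k\bar m_k<\infty$, so $\log m_k$ converges by (9), contradicting $m_k\to0$.

**Step 2: clipped steps dominate.** Divide time into blocks of length $n+1$. Let $\nu_i$ be the value of $m_k$ at the start of block $i$. By (9), the values within the block differ from $\nu_i$ by a factor of at most $Q=e^{\chi n}$.

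Let $\mathcal E_i$ be the event that every step of block $i$ draws the smallest index attaining the current $m_k$, with weight $\delta$ in the first $n$ steps and weight 1 in the last. Given the earlier blocks, it has probability $\pi=8^{-n-1}$. Choose
$$\epsilon=\frac{\gamma\pi}{2(n+1)Q^2}.$$
Put $e_k=-3[Z_k]_{11}\in[-1,1]$. By (3), and by Lemma A.2 with $M_t\equiv1$,
$$\sum_{k\in\text{block }i}e_k\ \ge\ \frac\gamma Q\nu_i\mathbf 1_{\mathcal E_i}-\epsilon(n+1)Q\nu_i=\frac\gamma Q\,\nu_i\Big(\mathbf 1_{\mathcal E_i}-\frac\pi2\Big).$$

Let $V_I=\sum_{i\le I}\nu_i$, which tends to infinity by Step 1. The martingale $\sum_i\nu_i(\mathbf 1_{\mathcal E_i}-\pi)/(1+V_i)$ is bounded in $L^2$, because $\sum_i\nu_i^2/(1+V_i)^2\le1$. Kronecker's lemma gives $\sum_{i\le I}\nu_i(\mathbf 1_{\mathcal E_i}-\pi)=o(V_I)$ almost surely. The sum of $e_k$ through block $I$ is therefore at least $(\frac{\gamma\pi}{2Q}-o(1))V_I$.

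**Step 3: conclusion.** As in (5), $3[X_K]_{11}=\eta\sum_{k<K}e_k+O(1)$, which tends to infinity. The mean of $\langle A_j,X_k\rangle$ over $j$ is $\epsilon[X_k]_{11}/3$, so eventually $m_k\ge1/2$. Thus $V_I$, and hence $[X_k]_{11}$, grows at least linearly. Finally, $\ell(t)\ge t$ and $\mathbb E\Lambda\ge1/2$ give, for large $k$,
$$f(X_k)\ge\frac\epsilon6[X_k]_{11},\qquad[\nabla f(X_k)]_{11}\ge\frac12\cdot\frac\epsilon3\cdot\frac{m_k}4\ge\frac\epsilon{48}.\qquad\square$$

### B.3 Proof of Theorem 3.3

Take $\epsilon=1/2$, so that $\|A\|^2=17/16$. Let $\Lambda=4\tau$ with probability $p=(\sigma/(9\tau))^\alpha$, and $\Lambda=0$ otherwise. With $h=17\tau^2/L$, each sample loss is $L$-smooth. At every $X$,
$$(\mathbb E\|G-\nabla f\|^\alpha)^{1/\alpha}\le2(\mathbb E\|G\|^\alpha)^{1/\alpha}\le2\sqrt{17}\,\tau p^{1/\alpha}\le\sigma .$$
The equality in (3) gives $\lambda=p\tau>0$, so Lemma A.1 applies. The gradient norm is $\frac23p\tau\ge\sigma^\alpha\tau^{1-\alpha}/122$. $\square$

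### B.4 Proof of Theorem 4.1

Condition (2) is homogeneous, so by scaling and translation we may assume $L=2$ and $X_*=0$. For even $N\ge4$, put $H=N\rho^{-w/2}$, take $\delta,n,\gamma$ from (6), and define
$$\Gamma_N=\frac{\gamma\,(6N)^{-n-1}}{8N(n+1)} .$$
Here $n=O(\log N)$ and $\gamma=\Theta(N^{-2})$, so $\Gamma_N\ge e^{-O(\log^2N)}$. We can therefore fix $N$ with $8/(N/2)!\le\Gamma_N/4$. Set $\epsilon=\min\{\Gamma_N/8,\,1-\sqrt\rho\}$, and note that $\epsilon\le\gamma/2\le1/2$. None of these constants depends on $b$.

**Step 1: the problem.** Let $J$ be uniform on $\{1,\dots,N\}$. Independently, let $\Lambda$ take each of the values $1$ and $\delta$ with probability $1/(2b)$, and equal $0$ otherwise. The sample loss is $\frac\Lambda2\langle D_J,X\rangle^2$, which is convex and 2-smooth.

The matrix whose rows are the diagonals of the $D_j$ is $(1+a)I-a\mathbf 1\mathbf 1^\top$. Its eigenvalues are $1+a$ and $\epsilon$. The smallest nonzero Hessian eigenvalue of $f$ is therefore $\mathbb E[\Lambda]\epsilon^2/N\ge\epsilon^2/(2bN)$. So the problem lies in $\mathcal P(2,\mu)$ whenever $\kappa\ge C_1b$, where $C_1=4N/\epsilon^2$.

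**Step 2: an invariant cone.** Write $r_j=\langle D_j,X_k\rangle$ and $z_k=\operatorname{tr}X_k$, so that $\sum_jr_j=\epsilon z_k$. Start in the open cone where all $r_j>0$. It contains $I$.

If all $r_j\ge0$, then $G_k=\sum_js_jD_j$ with $0\le s_j\le r_j$. By Lemma A.3(4) and $\eta\le1/2$, the next residuals are at least $r_j-2\eta s_j\ge0$. Hence the residuals stay nonnegative.

Let $M_k$ count the nonzero weights in batch $k$. These variables are i.i.d. $\mathrm{Bin}(b,1/b)$. Put $m_k=\max_jr_j/b$ and $S_k=\sum_js_j$. Then
$$\frac{\epsilon z_k}{Nb}\le m_k\le\frac{\epsilon z_k}b,\qquad g_k\le S_k\le M_km_k\le\epsilon z_k. \tag{10}$$
Lemma A.3(1) gives $|z_{k+1}-z_k|\le\epsilon z_k$. So $z_k>0$ and $z_{k+1}/z_k\in[\sqrt\rho,1/\sqrt\rho]$. With (10), this proves (7).

**Step 3: steps that decrease the trace.** Put $\omega=\eta\epsilon/b$ and
$$Y_k=M_k\big(\epsilon+2\cdot\mathbf 1\{M_k>N/2\}\big).$$
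Parts 1 and 2 of Lemma A.3 give $z_{k+1}/z_k-1\ge-\omega Y_k$. Since $\log(1+x)\ge2x$ on $[-1/2,0]$,
$$\log(z_{k+1}/z_k)\ge-2\omega Y_k. \tag{11}$$
From $\Pr(M_k=i)\le1/i!$, we obtain $\mathbb EY_k\le\epsilon+4/(N/2)!\le\Gamma_N/4$.

**Step 4: steps that increase the trace.** Use blocks of length $n+1$, with block $i$ starting at time $t_i$. Let $\mathcal E_i$ be the event that:

- each batch in block $i$ contains exactly one nonzero weight;
- that sample has the smallest index attaining the current $\max_jr_j$;
- its weight is $\delta$ in the first $n$ batches and 1 in the last.

Given the past, this event has probability
$$\pi=\Big(\frac{(1-1/b)^{b-1}}{2N}\Big)^{n+1}\ge(6N)^{-n-1},$$
with the convention $0^0=1$.

Extend $(M_t)$ to negative times. Let $\mathcal A_i$ be the event $\sum_{l\ge1}\rho^{l/2}M_{t_i-l}\le2/(1-\sqrt\rho)$, which implies (8) at $k=t_i+n$. By Markov's inequality and the ergodic theorem, these events have frequency at least $1/2$ almost surely. The variables $\mathbf 1_{\mathcal A_i}(\mathbf 1_{\mathcal E_i}-\pi)$ are bounded martingale differences. Hence $\mathcal A_i\cap\mathcal E_i$ has frequency at least $\pi/2$.

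On this event, at $k=t_i+n$, Lemmas A.2 and A.3(3) give $-\operatorname{tr}Z_k\ge(\gamma-\epsilon)m_k\ge\gamma m_k/2$. By (10) and $\log(1+x)\ge x/2$ on $[0,1]$,
$$\log(z_{k+1}/z_k)\ge\frac{\omega\gamma}{4N}. \tag{12}$$

**Step 5: conclusion.** Use (12) at these times and (11) at all others. By the strong law of large numbers, almost surely
$$\liminf_k\frac{\log z_k}k\ge\omega\Big(\frac{\gamma\pi}{8N(n+1)}-2\,\mathbb EY_0\Big)\ge\frac{\omega\Gamma_N}2>0 .$$
The theorem follows from $f(X_k)=\frac{\mathbb E\Lambda}{2N}\sum_jr_j^2\ge\frac{\mathbb E\Lambda}{2N^2}\epsilon^2z_k^2$ and $f_*=0$. $\square$

## C Convergence Analysis

### C.1 Proof of Proposition 2.3

The batch loss is convex, $L$-smooth and minimized at every common minimizer $X_*$. Hence $\langle G_k,X_k-X_*\rangle\ge\|G_k\|^2/L$. Since $Z_k$ equals $G_k$ times a factor in $[0,1]$,
$$\|X_{k+1}-X_*\|^2\le\|X_k-X_*\|^2-\eta^2\|Z_k\|^2. \tag{13}$$
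So the iterates are bounded and $Z_k\to0$.

Let $d_k=\max_\xi\|\nabla f_\xi(X_k)\|$, and take $w=1$ if the threshold is constant. Almost surely, for infinitely many $k$, all samples in batches $k,\dots,k+w$ equal one maximizing $\xi$ at time $k$. Along this subsequence, each of $g_k,\dots,g_{k+w}$ is $d_k+o(1)$. Since $\|Z_{k+w}\|=\min\{g_{k+w},\tau_{k+w}\}\to0$, either threshold condition forces $d_k\to0$ along it.

Some cluster point is therefore a common minimizer. Applying (13) to that point shows that the whole sequence converges. $\square$

### C.2 Proof of Theorem 4.2

Put $\Xi_k=G_k-\nabla f(X_k)$, $u_k=\mathbb E\|\nabla f(X_k)\|^2$, $F_k=\mathbb E[f(X_k)-f_*]$ and $\nu=\kappa/b$. On $\mathcal P(L,\mu)$,
$$\mathbb E_\xi\|\nabla f_\xi\|^2\le2L(f-f_*)\le\kappa\|\nabla f\|^2 .$$
Hence $\mathbb E\|\Xi_k\|^2\le\nu u_k$ and $u_k\le\mathbb E\|G_k\|^2\le2u_k$.

**Step 1: descent for any threshold.** Combine smoothness, $\eta L\le1/2$ and $\langle\Xi_k,Z_k\rangle\le\|\Xi_k\|^2+\frac14\|Z_k\|^2$ to obtain
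$$f(X_{k+1})\le f(X_k)-\eta P_k+\eta\|\Xi_k\|^2,\qquad P_k:=\langle G_k,Z_k\rangle-\tfrac12\|Z_k\|^2. \tag{14}$$
This holds pathwise, so $\tau_k$ may depend on $G_k$.

As a projection, $Z_k$ maximizes $\langle G_k,Z\rangle-\frac12\|Z\|^2$ subject to $\sigma_{\max}(Z)\le\tau_k$. Taking $Z=0$ gives $P_k\ge0$. For $k\ge w$, condition (2) makes $Z=cG_{k-l}$ feasible for some random $l\in\{0,\dots,w\}$. Since $c\le1$,
$$P_k\ge\tfrac c2\big(\|G_k\|^2-\|G_k-G_{k-l}\|^2\big). \tag{15}$$

**Step 2: recent gradients are close.** Minkowski's inequality and $\|Z_t\|\le\|G_t\|$ give $\sqrt{u_{t+1}}\ge(1-\sqrt2L\eta)\sqrt{u_t}$. As $L\eta w\le1/10$, we have $u_t\le2u_k$ for $k-w\le t\le k$. For every $l\le w$,
$$\|G_k-G_{k-l}\|^2\le3\sum_{t=k-w}^k\|\Xi_t\|^2+3L^2\eta^2w\sum_{t=k-w}^{k-1}\|G_t\|^2 .$$
The right side has mean at most $(12w\nu+12L^2\eta^2w^2)u_k\le u_k/4$, using $\nu\le1/(96w)$. By (15), $\mathbb EP_k\ge3cu_k/8$.

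**Step 3: conclusion.** Since $\nu\le c/8$, inequality (14) gives, for $k\ge w$,
$$F_{k+1}\le F_k-\tfrac{c\eta}4u_k\le(1-c\eta\mu/2)F_k .$$
For $k<w$, use $P_k\ge0$ and $u_k\le2LF_k$ to get $F_w\le(1+2L\eta\nu)^wF_0\le2F_0$. $\square$

### C.3 Proof of Corollary 4.3

Theorem 4.2 with $\eta=1/(10wL)$ gives a valid triple with $b=O(\kappa)$ and $K=O(\kappa T)$.

Conversely, Theorem 4.1 and Fatou's lemma force $b>\kappa/C_1$. The problem $f_\xi(X)=\frac\mu2\|X\|^2$ also belongs to $\mathcal P(L,\mu)$. On it, $\|Z_k\|\le\mu\|X_k\|$, so
$$f(X_K)\ge(1-1/\kappa)^{2K}f(X_0)\ge e^{-4K/\kappa}f(X_0).$$
Thus $K\ge\kappa T/4$, and $bK\ge\kappa^2T/(4C_1)$. $\square$
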